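# A Sharp Computational Threshold for Finding the Best Rank Axis

Claude

*Autonomous unpublished manuscript*

## Abstract

The rankability of an attribute is the largest Spearman correlation between the attribute and a linear projection of an embedding. Existing recovery guarantees assume that a true axis generates the labels. We drop this assumption and ask when the best axis can be computed. For Gaussian embeddings and arbitrary labels, we find a sharp threshold $\rho_c\approx0.35$, given by a one-dimensional variational formula. If rankability exceeds $\rho_c$ by any fixed amount, an axis within $\varepsilon$ of the global optimum can be found in time polynomial in the dimension and in $1/\varepsilon$, with an absolute exponent. At and below $\rho_c$ the problem is NP-hard. Kendall's tau and top-$k$ precision have no such easy phase: both stay hard when the optimum is arbitrarily close to one. We also show that every stationary axis with Spearman correlation above $0.670$ is the unique global optimum. For non-Gaussian embeddings with an additive Gaussian component, gradient ascent through soft ranks converges globally once rankability exceeds a dimension-free level.

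## 1 Introduction

Sorting images by one projection of a pretrained embedding often orders them well by age, crowd size or quality (Sonthalia et al., 2025). The projection direction is called a rank axis. To measure how much ordinal structure an embedding holds, one must find the axis with the largest rank correlation, and this is a nonconvex problem.

Anonymous (2026) estimates rank axes through differentiable ranking. That work proves that global minimizers of a soft Spearman loss are consistent when the attribute is a linear score plus Gaussian noise. It also proves that gradient descent reaches stationarity, and it leaves conditions for global optimality open. Its benchmark attributes, however, have no ground-truth axis. What is observed about them is only that some axis ranks them well.

This suggests a question that needs no label model. *Does the existence of a good rank axis make the best one computable?* Experience with agnostic learning suggests that it does not, since approaching the optimal error of a halfspace is hard even for Gaussian inputs.

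For Spearman's correlation, the answer depends on whether adding independent noise to the scores can improve their correlation with the attribute. In high dimension, an axis can generate such noise by putting weight on irrelevant coordinates. If noise helps, many axes nearly tie, and choosing among them can encode the clique problem. If noise hurts, the objective is strongly concave near the optimum in all but a bounded number of directions. The threshold $\rho_c$ is the largest correlation at which noise can fail to hurt.

We make four contributions. (i) We give an algorithm that finds an $\varepsilon$-optimal axis in fully polynomial time at every rankability above $\rho_c$ (Theorem 1). (ii) We prove matching NP-hardness, including at the critical point (Theorem 2). (iii) We show that the easy phase disappears for Kendall's tau, for top-$k$ precision, and for an embedding density with a jump (Theorem 3). (iv) We give conditions, free of any label model, under which stationarity implies global optimality, for Gaussian and non-Gaussian embeddings (Theorems 4 and 5).

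## 2 Related Works

**Rank Axes and Rank Estimators.** Maximizing a rank correlation over linear scores goes back to Han (1987) and Cavanagh & Sherman (1998). Their guarantees assume a monotone index model, as does the polynomial-time Isotron of Kalai & Sastry (2009). The closest work is Anonymous (2026), whose population objective we adopt. We remove its label model and study the cost of global optimization.

**Agnostic Learning with Gaussian Inputs.** Proper learners for halfspaces with additive error $\varepsilon$ take time exponential in a power of $1/\varepsilon$ (Diakonikolas et al., 2021a; Tikhonov & Vasilyan, 2026). Polynomial-time learners for single-index models and small networks lose a multiplicative factor in the error (Wang et al., 2025; Liu et al., 2026). There are statistical query and cryptographic lower bounds for additive error (Diakonikolas et al., 2021b; 2023). We are not aware of an earlier exact threshold in the value of the optimum.

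We borrow several ideas from this literature. Finding a small subspace from Hermite moments is used by Diakonikolas et al. (2021a), and growing it iteratively by Diakonikolas et al. (2025). Our subspace does not depend on $\varepsilon$, and we solve for the remaining coordinates by a Lyapunov–Schmidt reduction. Encoding a polynomial in the labels appears in Diakonikolas et al. (2024), and building hard labels by duality in Diakonikolas et al. (2021b). Our cubic form is that of Nesterov (2003).

**Optimization Landscapes.** Theorem 4 is a computation of reach, or critical radius (Federer, 1959; Takemura & Kuriki, 2002). The proof of Theorem 5 uses the sign of a conditional covariance, an argument familiar from monotone index models (Balabdaoui et al., 2019).

## 3 Proposed Methods

### 3.1 Rank Axes without a Label Model

We observe independent copies of $(x,a)$, where $x\in\mathbb R^d$ is an embedding and $a\in\mathbb R$ is an attribute. We take $a$ to have a continuous law, breaking ties at random if necessary. Its dependence on $x$ is arbitrary. Let $F_a$ and $F_v$ be the distribution functions of $a$ and $v^\top x$. For $v\in\mathbb S^{d-1}$, define
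$$Y=\sqrt3\,(2F_a(a)-1),\qquad r_v=\sqrt3\,(2F_v(v^\top x)-1),\qquad \rho(v)=\mathbb E[Yr_v].$$
Thus $\rho(v)$ is Spearman's correlation, and the population loss of Anonymous (2026) equals $(1-\rho(v))/6$. The *rankability* is $\rho^*=\max_v\rho(v)$, and $v^*$ denotes a maximizer. We use one of two assumptions, both on the embedding alone.

**(A1)** $x\sim N(0,I_d)$.

**(A2)** $x=x_0+\tau W$, where $\tau>0$ and $W\sim N(0,I_d)$ is independent of $x_0$. Also $\mathbb E(v^\top(x-\mathbb Ex))^4\le1$ for every unit $v$.

A class of distributions is *tractable* if an algorithm running in time $\mathrm{poly}(d,1/\varepsilon)$ returns, with probability at least $2/3$, an axis whose value is within $\varepsilon$ of the optimum. It is *hard* if tractability would imply $\mathsf{NP}\subseteq\mathsf{BPP}$. Real inputs are read to polynomially many bits. The letters $c,C$ denote positive absolute constants that may change from line to line.

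Let $\phi,\Phi$ be the standard normal density and distribution function, and put $r(z)=\sqrt3(2\Phi(z)-1)$. Under (A1), we extend $\rho$ off the sphere by
$$\rho(u)=\mathbb E\Big[Y\,r\Big(u^\top x\big/\sqrt{2-\|u\|^2}\Big)\Big],\qquad\|u\|<\sqrt2.\tag{1}$$
For $\|u\|\le1$, this is the Spearman correlation of the score $u^\top x$ after adding independent $N(0,1-\|u\|^2)$ noise. The radial derivative $v^\top\nabla\rho(v)$ therefore measures how much noise hurts the axis $v$.

**Algorithm 1** (Global search for a rank axis; parameters are set in Section A.2)

1. Start with $U=\{0\}$. Enlarge $U$ by leading singular vectors of Hermite moment tensors of $Y$, until the moments with a few indices outside $U$ are small. Let $P$ be the projection onto $U^\perp$.
2. For $u\in U$ and $\mu>0$, solve $w=P\nabla\rho(u+w)/\mu$ by fixed-point iteration. Set $v(u,\mu)=(u+w)/\|u+w\|$.
3. Maximize $(u,\mu)\mapsto\rho(v(u,\mu))$ by piecewise polynomial interpolation, and return the resulting axis.

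The algorithm uses the attribute only through pairwise comparisons.

### 3.2 The Computational Threshold

For independent standard normal variables $Z,Z'$, define
$$\rho_c=3\min_{\lambda\ge0}\mathbb E\,|g_\lambda(Z)-g_\lambda(Z')|,\qquad g_\lambda(z)=\Phi(z)-2\lambda z\phi(z).\tag{2}$$
Lemma 2 shows that $0<\rho_c<0.416$.

**Theorem 1 (Tractability above the threshold).** *There is an absolute constant $C$ with the following property. Let $\Delta>0$ and $0<\varepsilon<1/2$. Assume (A1) and $\rho^*\ge\rho_c+\Delta$. With probability at least $2/3$, Algorithm 1 returns a unit vector $\hat v$ with*
$$\rho(\hat v)\ge\rho^*-\varepsilon .$$
*It uses at most $C_\Delta(d/\varepsilon)^C$ samples and operations, where $C_\Delta$ depends only on $\Delta$.*

**Theorem 2 (Hardness at the threshold).** *For some $c>0$, the class of distributions satisfying (A1) and $\rho^*\ge\rho_c+c/d$ is hard.*

**Corollary 1.** *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the class of distributions satisfying (A1) and $\rho^*\ge\rho_0$ is tractable if and only if $\rho_0>\rho_c$.*

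Under the same complexity assumption, no algorithm achieves the guarantee of Theorem 1 in time polynomial in $1/\Delta$ as well.

In real arithmetic, Theorem 1 extends to an unknown nondegenerate Gaussian law. Empirical whitening brings the law within any inverse-polynomial total variation distance of (A1). This changes $\rho$ by the same order, because $\rho(v)$ is the mean of a bounded function of three observations.

The easy phase depends on both the choice of metric and the smoothness of the embedding density.

**Theorem 3 (Problems with no easy phase).** *For every $\rho_0<1$, each of the following problems is hard under the promise that its optimum is at least $\rho_0$:*

*(a) maximizing Kendall's tau under (A1);*

*(b) maximizing top-half precision, the population form of Prec@$k$ with $k=n/2$, under (A1);*

*(c) maximizing Spearman's correlation when $x\sim\mathrm{Unif}(-1,1)\otimes N(0,I_{d-1})$.*

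Theorem 1 is proved in Section A.2, and Theorems 2 and 3 in Section A.3.

### 3.3 Convergence Analysis

At higher rankability, local optimization suffices. Write $\operatorname{grad}$ for the gradient on the sphere, and put
$$\rho_1=\sqrt{1-\sqrt3/\pi}=0.6698\ldots$$

**Theorem 4 (A certificate of global optimality).** *Assume (A1). If a unit vector $v$ has $\rho(v)>\rho_1$, then*
$$\rho^*-\rho(v)\le\frac{\pi\,\|\operatorname{grad}\rho(v)\|^2}{6(\rho(v)-\rho_1)},\qquad\|v-v^*\|\le\frac{2\pi\,\|\operatorname{grad}\rho(v)\|}{3(\rho(v)-\rho_1)}.$$
*In particular, a stationary axis with correlation above $\rho_1$ is the unique global maximizer.*

Both right-hand sides can be estimated on held-out data.

**Theorem 5 (Non-Gaussian embeddings).** *There are $c,C>0$ such that, under (A2) and $\rho^*\ge1-c\tau^8$, the only stationary points of $\rho$ are $\pm v^*$. Moreover, every unit $v$ with $\rho(v)\ge0$ satisfies*
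$$\rho^*-\rho(v)\le C\tau^{-6}\|\operatorname{grad}\rho(v)\|^2.$$

These bounds give a guarantee for differentiable ranking. With primes denoting independent observations, define
$$\rho^{(h)}(v)=\sqrt3\,\mathbb E\big[\operatorname{sign}(a-a')\,r\big(v^\top(x-x'')/h\big)\big].$$
This is the Spearman objective with the pairwise soft ranks of Taylor et al. (2008).

**Corollary 2.** *Assume either (A1) and $\rho(v_0)\ge\rho_1+\Delta$, or the conditions of Theorem 5 and $\rho(v_0)\ge0$. Minibatch projected gradient ascent on $\rho^{(h)}$, started at $v_0$, reaches an $\varepsilon$-optimal axis in $O(\log(1/\varepsilon))$ steps with probability at least $2/3$. The batch size and $1/h$ are polynomial in $d/\varepsilon$. Constants depend only on $\Delta$ or $\tau$.*

In the second case, one of $\pm v_0$ is a valid start for every $v_0$. Theorem 3(c) shows that log-concavity cannot replace (A2). The proofs are in Section A.4.

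## 4 Numerical Values

A coarse quadrature of (2) with forty equiprobable cells gives $\rho_c\approx0.35$, attained near $\lambda=0.69$. This value is an estimate, and no proof uses it.

Anonymous (2026, Table 4) reports correlations between $0.65$ and $0.95$ for the soft Spearman estimator on 42 pairs of dataset and encoder. All exceed the proved upper bound on $\rho_c$, and 40 exceed $\rho_1$. These embeddings are not Gaussian, so the comparison certifies nothing about them. It shows that both levels are low enough to be met by real attributes.

## 5 Conclusion

For Gaussian embeddings, a guarantee on rankability makes the best axis computable exactly when the guaranteed level exceeds $\rho_c$. No model for the labels is needed. This also gives a computational reason to prefer Spearman's correlation to Kendall's tau or top-$k$ precision.

The results have limits. The exact threshold is specific to Gaussian embeddings, and the constants in Theorems 1 and 5 are far from practical. The hardness results concern linear axes at inverse-polynomial accuracy, and say nothing about nonlinear scorers. We do not know how far below $\rho_1$ gradient ascent remains reliable.

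## A Appendix

### A.1 Preliminary Technical Lemmas

**Notation.** Assume (A1) in this section and the next. Let $h_k$ be the orthonormal Hermite polynomials. Let $H_k(x)$ be the symmetric tensor with $\langle H_k(x),v^{\otimes k}\rangle=h_k(v^\top x)$ for unit $v$. The operator $P_tf(z)=\mathbb Ef(tz+\sqrt{1-t^2}Z)$ is self-adjoint in Gaussian $L^2$, and $P_th_k=t^kh_k$.

Write $r=\sum c_kh_k$. The classical formula for Spearman's correlation of a normal pair is
$$\mathbb E[r_vr_w]=K(v^\top w),\qquad K(t)=\sum_kc_k^2t^k=\frac6\pi\arcsin\frac t2.$$
Put $\Lambda=K'(1)=2\sqrt3/\pi$. Then $K''(1)=\Lambda/3$ and $K(2)=3$. Since $r''=-zr'$,
$$\tilde r:=\sum_kkc_kh_k=zr'-r''=2zr'=4\sqrt3\,z\phi(z).$$

For an integrable random variable $H$, define the seminorm $\mathcal G(H)=\frac{\sqrt3}2\mathbb E|H-H'|$, where $H'$ is an independent copy. Since $Y=\sqrt3\,\mathbb E[\operatorname{sign}(a-a')\mid a]$,
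$$\mathbb E[YH]=\tfrac{\sqrt3}2\,\mathbb E[\operatorname{sign}(a-a')(H-H')]\le\mathcal G(H).\tag{3}$$
Equality holds when $a$ and $H$ are comonotone. Hence $\mathcal G(H)\le\|H\|_2$. Definition (2) now reads $\rho_c=\min_{\lambda\ge0}\mathcal G(r-\lambda\tilde r)$, with functions evaluated at $Z$.

**Lemma 1 (Power series).** *Let $A_k=c_k\mathbb E[YH_k(x)]$. For $\|u\|<\sqrt2$,*
$$\rho(u)=\sum_k\langle A_k,u^{\otimes k}\rangle,\qquad\sum_k\|A_k\|_F^2\le1,\qquad\|A_k\|_F\le\sqrt3\,2^{-k/2}.$$
*On $\|u\|\le1.3$, the $j$-th derivative of $\rho$ has operator norm at most a constant $C_j$ independent of $d$.*

*Proof.* For $\alpha=t/\sqrt{2-t^2}$, we have $\mathbb E[\Phi(\alpha Z)e^{sZ-s^2/2}]=\mathbb E\,\Phi(\alpha(Z+s))=\Phi(st/\sqrt2)$. Comparing powers of $s$ shows that $r(\alpha z)$ has Hermite coefficients $t^kc_k$. This gives the series. Bessel's inequality gives $\sum\|\mathbb E[YH_k]\|_F^2\le1$. Also $c_k^2\le1$ and $c_k^22^k\le K(2)$. Termwise differentiation proves the last claim, since $1.3<\sqrt2$. ∎

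**Lemma 2 (Threshold inequality).** *The minimum in (2) is attained at some $\lambda_c>0$, and $0<\rho_c\le(1-3\sqrt3/(2\pi))^{1/2}<0.416$. For every label distribution and every $\|u\|\le1$,*
$$\lambda_c\,u^\top\nabla\rho(u)\ge\rho(u)-\rho_c+c(1-\|u\|).\tag{4}$$

*Proof.* (Step 1: The constant) The function $\lambda\mapsto\mathcal G(r-\lambda\tilde r)$ is continuous and positive. It equals $1$ at zero and tends to infinity. We have $\langle r,\tilde r\rangle=\Lambda$ and $\|\tilde r\|_2^2=K'(1)+K''(1)=4\Lambda/3$. So $\|r-\frac34\tilde r\|_2^2=1-\frac34\Lambda$, which proves the first sentence.

(Step 2: Duality) Let $g=r-\lambda_c\tilde r$ and $u=tv$, with $v$ a unit vector and $0\le t\le1$. By Lemma 1 and (3),
$$\rho(u)-\lambda_cu^\top\nabla\rho(u)=\mathbb E[Y\,P_tg(v^\top x)]\le\mathcal G(P_tg).$$
It remains to show that $\mathcal G(P_tg)\le\mathcal G(g)-c(1-t)$ for $t<1$.

(Step 3: Strict contraction) Put $D(z,z')=g(z)-g(z')$ and $s=\sqrt{1-t^2}$. Let $\sigma=\operatorname{sign}(P_tD)$, where $P_t$ acts on both variables. Then $\mathbb E|P_tD|=\mathbb E[D\,P_t\sigma]$.

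The function $P_t\sigma$ is antisymmetric. So $|P_t\sigma(z,z')|$ is at most the total variation distance between $N(t(z,z'),s^2I)$ and $N(t(z',z),s^2I)$, which is at most $\min(1,|z-z'|/s)$. Therefore
$$\mathbb E|D|-\mathbb E|P_tD|\ge\tfrac12\,\mathbb E\big[|D|\,\mathbf 1\{|Z-Z'|\le s/2\}\big].$$
On $[1,2]$ we have $g'=2\sqrt3\,\phi(z)(1+2\lambda_c(z^2-1))\ge c$. The right side is thus at least $cs^2\ge c(1-t)$. ∎

**Lemma 3 (Interior points are suboptimal).** *There is an absolute constant $c_*>0$ such that, if $\rho^*\ge\rho_c$, then $\rho^*-\rho(u)\ge c_*(1-\|u\|)^2$ for all $\|u\|\le1$.*

*Proof.* Fix a unit $v$, and put $f(t)=\rho(tv)-\rho^*$ and $\lambda=\lambda_c$. By (4), $\lambda tf'-f\ge c(1-t)$. Hence
$$(t^{-1/\lambda}f)'\ge c(1-t)\,\lambda^{-1}t^{-1/\lambda-1}.$$
Integrate from $t_0\in(0,1)$ to $1$ and use $f(1)\le0$. Keeping only the part of the integral below $t_1=(1+t_0)/2$ gives
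$$-f(t_0)\ge c(1-t_1)\big(1-(t_0/t_1)^{1/\lambda}\big)\ge c_*(1-t_0)^2.$$
The endpoints follow by continuity. ∎

### A.2 Proof of Theorem 1

(Step 1: Parameters) At a maximizer, $\nabla\rho(v^*)=\mu^*v^*$ for some $\mu^*$. By (4) and Lemma 1,
$$\kappa:=\min(1,\Delta/\lambda_c)\le\mu^*\le C_1.$$
Set $b=\min(0.1,\kappa/(8C_3))$ and $\eta=\min(\kappa b,c_*b^4)/8$. Fix an absolute integer $j_0\ge3$ such that $\sum_{k>j_0}\sqrt3\,k^22^{-k/2}\le c_*/8$. Choose $k_0$, and then $\zeta>0$, both depending only on $\Delta$, so that
$$\sum_{k>k_0}\sqrt3\,k^2(1.2/\sqrt2)^k+\zeta\sum_{k\le k_0}k^22^k\le\eta.\tag{5}$$

Every expectation of the form $\mathbb E[Yf(x)]$ is estimated on fresh samples, with $\sqrt3\operatorname{sign}(a-a')$ in place of $Y$. There will be polynomially many estimates, each of polynomial variance and needed to inverse-polynomial accuracy. By Chebyshev's inequality and a union bound, polynomial sample sizes make all of them accurate with probability at least $2/3$.

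(Step 2: The subspace) For a subspace $U$ and $1\le j\le\min(j_0,k)$, $k\le k_0$, restrict the first $j$ indices of $A_k$ to $U^\perp$ and the others to $U$. View the result as a matrix $A^U_{k,j}$ whose rows correspond to the first index.

Start with $U=\{0\}$ and estimate these matrices to Frobenius error $\zeta/4$. If an estimate has a singular value above $3\zeta/4$, add its left singular vector $e\in U^\perp$ to $U$ and repeat.

Each added vector satisfies $\|A_k(e,\cdot,\ldots,\cdot)\|_F\ge\zeta/2$ for some $k$. The added vectors are orthonormal, so Lemma 1 allows at most $4/\zeta^2$ of them. At termination, every $A^U_{k,j}$ has operator norm at most $\zeta$. Each matrix has $O_\Delta(d^{j_0})$ entries, and each entry of $H_k(x)$ has second moment at most one. This step therefore costs $C_\Delta(d/\varepsilon)^C$.

(Step 3: The optimum is close to $U$) Write $v^*=u^*+w^*$ with $u^*\in U$ and $w^*\perp U$, and put $s=\|w^*\|$. Expand $(u^*+w^*)^{\otimes k}$ according to the number $j$ of factors $w^*$. The parts are orthogonal, and the $j$-th has squared norm $\Pr(\mathrm{Bin}(k,s^2)=j)$.

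The parts with $1\le j\le j_0$ contribute at most $2^k\zeta$ to $\langle A_k,v^{*\otimes k}\rangle$ when $k\le k_0$, and at most $\|A_k\|_F$ otherwise. The parts with $j>j_0$ occur only when $k>j_0$, and their total squared norm is at most $\binom k4s^8$. By (5) and the choice of $j_0$,
$$\rho^*-\rho(u^*)\le\eta+c_*s^4/8.$$
Since $1-\|u^*\|\ge s^2/2$, Lemma 3 bounds the left side below by $c_*s^4/4$. Thus $s^4\le8\eta/c_*$, and $\|w^*\|\le b$.

(Step 4: Eliminating $U^\perp$) For $u\in U$ with $\|u\|\le1.2$, Step 2 and (5) give
$$\|P\nabla\rho(u)\|\le\eta,\qquad\|P\nabla^2\rho(u)P\|\le\eta.$$
Let $\Omega=\{(u,\mu)\in U\times\mathbb R:\ 0.8<\|u\|<1.2,\ \kappa/2<\mu<C_1+1\}$. For $p=(u,\mu)\in\Omega$, consider
$$T_p(w)=P\nabla\rho(u+w)/\mu$$
on the ball of radius $b$ in $U^\perp$. Its Lipschitz constant is at most $2(\eta+C_3b)/\kappa\le1/2$, and $\|T_p(0)\|\le b/4$. So it maps this ball into the ball of radius $3b/4$, and it has a unique fixed point $w(p)$.

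Put $v(p)=(u+w(p))/\|u+w(p)\|$ and $F(p)=\rho(v(p))$. The point $p^*=(u^*,\mu^*)$ lies in $\Omega$, at distance at least $c\kappa$ from its boundary. By Steps 1 and 3, $w^*$ is the fixed point of $T_{p^*}$. Hence
$$\max_\Omega F=F(p^*)=\rho^*.$$

(Step 5: Regularity and evaluation) The inverse of $I-DT_p$ has norm at most $2$. Implicit differentiation and Lemma 1 therefore bound every derivative of $F$ in terms of its order and $\Delta$ alone.

By (1), $\nabla\rho$ is the mean of a vector of norm at most $C\|x\|$ on the ball of radius $1.3$. Iterate $T_p$ from zero with error at most $\delta\le b/4$ per step. After $O(\log(1/\delta))$ steps this gives $v(p)$, and then $F(p)$, to accuracy $O(\delta)$. The cost is $C_\Delta(d/\delta)^C$.

(Step 6: Search) Let $m=\dim U+1$, which is bounded in terms of $\Delta$. Take a grid of cubes of side $\ell=c_\Delta\varepsilon^{1/m}$ and keep those inside $\Omega$. There are $O_\Delta(1/\varepsilon)$ of them, and one contains $p^*$ if $c_\Delta$ is small.

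On each cube, interpolate the estimated values of $F$ on an equispaced grid by a polynomial of degree below $m$ in each variable. Interpolation reproduces the Taylor polynomial of degree $m-1$, and its operator norm depends only on $m$. The uniform error is therefore $O_\Delta(\ell^m+\delta)$. This is at most $\varepsilon/8$ when $c_\Delta$ and $\delta/\varepsilon$ are small enough in terms of $\Delta$.

Feasibility of rational polynomial inequalities in a fixed number of variables is decidable in polynomial time (Renegar, 1992). For fixed degree, the dependence on the bit length is nearly linear. Bisection thus finds a point $\hat p$ that maximizes the interpolants to within $\varepsilon/4$. Then $F(\hat p)\ge\rho^*-\varepsilon/2$, and an accurate evaluation of $v(\hat p)$ is the required axis. All exponents of $d$ and $1/\varepsilon$ above are absolute. ∎

### A.3 Hardness Proofs

Write $x=(z,\bar x)$, where $\bar x\sim N(0,I_m)$ is independent of $z$, and write $v=(v_1,w)$. Let $\Psi$ be one of three objectives:

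- Spearman's correlation, with $z$ standard normal or uniform on $(-1,1)$;
- Kendall's tau $\mathbb E[\operatorname{sign}(a-a')\operatorname{sign}(v^\top(x-x'))]$, with $z$ standard normal;
- $\mathbb E[\operatorname{sign}(a)\operatorname{sign}(v^\top x)]$, with $z$ standard normal.

When $a$ has median zero, top-half precision equals $(1+\Psi)/2$ for the last choice.

**Lemma 4 (Reduction).** *Suppose that for each large $m$ one can construct and sample, in polynomial time, a label $a_0\in(-1,1)$ with a continuous law and median zero. Suppose that its objective $\Psi_0(v)$ depends only on $v_1$, and that for a known $\gamma\ge1/\mathrm{poly}(m)$,*
$$\|w\|\le\gamma\ \Longrightarrow\ \Psi_0(v)\le\max\Psi_0-\gamma.\tag{6}$$
*Then maximizing $\Psi$ is hard under the promise $\max\Psi\ge\max\Psi_0-\gamma$.*

*Proof.* (Step 1: A cubic form) Take a graph with clique number $\omega\ge2$ and with $m$ vertices and edges in total. Assign one coordinate to each vertex and each edge, and put
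$$q(w)=\sum_{\{i,j\}\text{ an edge}}w_iw_jw_{ij}.$$
Motzkin & Straus (1965) proved that $\sum_{\text{edges}}s_is_j$ has maximum $(1-1/\omega)/2$ on the simplex. Optimizing the edge coordinates by Cauchy–Schwarz then gives
$$q^*:=\max_{\|w\|=1}q(w)=\sqrt{2(1-1/\omega)/27}.$$
So an approximation of $q^*$ to within $c/m^2$ determines $\omega$.

(Step 2: Labels) Given $x$, draw $\xi\in\{\pm1\}$ with mean $-q(\bar x)/m^3$, clipped to $[-1,1]$. Since $|q(\bar x)|\le\|\bar x\|^3$, clipping changes this mean by $O(e^{-m})$ in $L^1$. Since $q$ is odd, $\xi$ is marginally symmetric.

Independently with probability $\delta$, set $a=\xi(1+V)$, where $V\sim\mathrm{Unif}(0,1)$ is independent. Otherwise set $a=a_0$. This law can be simulated in polynomial time to any inverse-polynomial total variation error. A replaced label lies above or below all the original labels, according to $\xi$. Conditioning on which labels are replaced gives, for the three objectives,
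$$\begin{aligned}\Psi&=(1-\delta)^2\Psi_0+\sqrt3\,\delta(1-\delta/2)\,\mathbb E[\xi r_v],\\ \Psi&=(1-\delta)^2\Psi_0+\delta(2-\delta)\,\mathbb E[\xi r_v]/\sqrt3,\\ \Psi&=(1-\delta)\Psi_0+\delta\,\mathbb E[\xi\operatorname{sign}(v^\top x)].\end{aligned}$$
In each case $|\Psi-\Psi_0|\le C\delta$. Taking $\delta=c\gamma$ with $c$ small ensures the promise.

(Step 3: The perturbation) For $w\ne0$, let $p_v$ be the density of $v^\top x$. It depends only on $v_1$. Since $q$ is multilinear, three Gaussian integrations by parts give
$$\mathbb E[q(\bar x)r_v]=2\sqrt3\,q(w)\int p_v''p_v=-2\sqrt3\,q(w)\int(p_v')^2.$$
The last integral is at least $c$. Indeed, the variance of $v^\top x$ is at most one, so $\sup p_v\ge c$, and $(\sup p_v)^{3/2}\le\frac32\int\sqrt{p_v}\,|p_v'|\le\frac32\|p_v'\|_2$. For normal $z$, we also have $\mathbb E[q(\bar x)\operatorname{sign}(v^\top x)]=-\sqrt{2/\pi}\,q(w)$. So in each case
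$$\Psi(v)=\alpha(v_1)+\beta(v_1)\,q(w)+O(e^{-m}),\qquad\beta(v_1)\ge c\delta m^{-3}.$$

(Step 4: Decoding) Let $\hat v$ be $\varepsilon$-optimal, with $\varepsilon\le\delta$. Then $\Psi_0(\hat v)>\max\Psi_0-\gamma$, so $\|\hat w\|>\gamma$ by (6). Compare $\hat v$ with the vector obtained by rotating $\hat w$ onto a maximizer of $q$. This gives
$$c\delta m^{-3}\gamma^3\big(q^*-q(\hat w/\|\hat w\|)\big)\le\varepsilon+O(e^{-m}).$$
A suitable inverse-polynomial $\varepsilon$ therefore determines $\omega$. ∎

**Proof of Theorem 2.** Let $z$ be standard normal, and put
$$Q=\|\bar x\|^2/m,\qquad R=r(z),\qquad B=zr'(z)(1+Q).$$
Then $\mathbb E[B\mid z]=\tilde r(z)$.

(Step 1: A strict Jensen inequality) We claim that, for large $m$,
$$\mathcal G(R-\lambda B)\ge\rho_c+c/m\qquad\text{for all }\lambda\ge0.\tag{7}$$
Jensen's inequality gives $\mathcal G(R-\lambda B)\ge\mathcal G(r-\lambda\tilde r)\ge\rho_c$. The middle term is at least $1/2$ outside a fixed compact interval of $(0,\infty)$. So it suffices to consider $\lambda$ in that interval.

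Write the difference of two independent copies of $R-\lambda B$ as $D-\lambda E$, where $D$ is its conditional mean given $(z,z')$. Conditionally on $(z,z')$,
$$\mathbb E|D-\lambda E|-|D|\ge\max\{0,\ \lambda\,\mathbb E|E|-2|D|\}.$$
For $z,z'\in[1,2]$, we have $|D|\le C|z-z'|$ and $\mathbb E|E|\ge zr'(z)\,\mathbb E|Q-1|\ge c/\sqrt m$. The conditional gain is thus at least $c/\sqrt m$ on an event of probability at least $c/\sqrt m$. This proves (7).

(Step 2: A linear program for the labels) Partition the range of $(z,Q)$ by quantiles into $N=\mathrm{poly}(m)$ equiprobable cells. Compute rational functions $\hat R,\hat B$, constant on cells, that are within $m^{-2}$ of $R,B$ in $L^1$. Polynomially many cells suffice because $r$ and $zr'$ have bounded variation and $\mathbb EQ^2\le3$.

An $N\times N$ doubly stochastic matrix $\Pi$ defines a label as follows. In cell $i$, choose $j$ with probability $\Pi_{ij}$. Then draw $a_0$ uniformly from the $j$-th of $N$ equal subintervals of $(-1,1)$. The label is uniform, so its standardized rank is $Y_0=\sqrt3a_0$.

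For $H$ constant on cells, (3) gives $\max_\Pi\mathbb E[Y_0H]=\mathcal G(H)$, attained by sorting. Let $\sigma=c'/m$ with $c'$ small. Since $\mathcal G(\hat B)\ge c$, the constraint $\mathbb E[Y_0\hat B]\le-\sigma$ is feasible. Linear programming duality gives
$$\max_\Pi\big\{\mathbb E[Y_0\hat R]:\mathbb E[Y_0\hat B]\le-\sigma\big\}=\min_{\lambda\ge0}\big\{\mathcal G(\hat R-\lambda\hat B)-\lambda\sigma\big\}.$$
The expression being minimized exceeds one for $\lambda\ge C$. For $\lambda\le C$, it is at least $\rho_c+c/m$ by (7). Solving the program therefore gives, in polynomial time, a label with
$$\mathbb E[Y_0R]\ge\rho_c+c/m,\qquad\mathbb E[Y_0B]\le-\sigma/2.$$

(Step 3: The first coordinate is not optimal) The law of this label depends on $\bar x$ only through $Q$. Hence $f(\theta)=\Psi_0(\cos\theta,e\sin\theta)$ is even and does not depend on the unit vector $e\in\mathbb R^m$. Averaging over $e$ and using $r''=-zr'$,
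$$f''(0)=\mathbb E\big[Y_0\big(r''(z)Q-zr'(z)\big)\big]=-\mathbb E[Y_0B]\ge\sigma/2.$$
By Lemma 1, $|f'|$ and $|f'''|$ are at most $C$. So $\max f\ge f(0)+c\sigma^3$. Also $f(0)\ge\rho_c+c/m$ and $f(\pi)=-f(0)$. Thus (6) holds with $\gamma$ a small multiple of $\sigma^3$, and $\max f-\gamma\ge\rho_c+c/m$. Lemma 4 with $d=m+1$ completes the proof. ∎

**Proof of Theorem 3.** In each case we construct a label $a_0$ that is a function of $z$ and of a parameter $b>0$. Its objective is a continuous function of $v_1$ that does not depend on $m$, and $\Psi_0(e_1)\to1$ as $b\to0$. Since $\Psi_0(-e_1)=-\Psi_0(e_1)$, it suffices to show that $e_1$ is not a maximizer. Condition (6) then holds for every small constant $\gamma$, and Lemma 4 applies.

(Parts (a) and (b)) Let $S$ reflect each interval $((j-\frac12)b,(j+\frac12)b)$, $j\in\mathbb Z$, about its midpoint. Set $a_0=2\Phi(S(z))-1$. For (a), put $D=(z-z')/\sqrt2$ and $s=\operatorname{sign}(a_0-a_0')$. For (b), put $D=z$ and $s=\operatorname{sign}(a_0)$. If $v_1>0$ and $\sigma=\|w\|/v_1>0$, then
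$$\Psi_0(v)-\Psi_0(e_1)=-2\,\mathbb E\big[s\operatorname{sign}(D)\,\Phi(-|D|/\sigma)\big].$$
In both cases $D$ is standard normal, and $\mathbb E[s\operatorname{sign}(D)\mid|D|=y]\to-1$ as $y\to0$. By dominated convergence, the right side divided by $\sigma$ tends to $4\phi(0)\int_0^\infty\Phi(-y)\,dy>0$ as $\sigma\to0$.

(Part (c)) Set $a_0=z$ if $|z|\le1-b$, and $a_0=-z$ otherwise. Then $a_0$ is uniform, so $\Psi_0(v)=3\,\mathbb E[a_0\operatorname{sign}(v^\top(x-x'))]$. With $\sigma=\sqrt2\|w\|/v_1>0$, integrating over $\bar x$ and $x'$ gives
$$\Psi_0(v)-\Psi_0(e_1)=-3\,\mathbb E\Big[a_0\operatorname{sign}(z)\int_{1-|z|}^{1+|z|}\Phi(-y/\sigma)\,dy\Big].$$
As $\sigma\to0$, the region $|z|>1-b$ contributes a positive amount of order $\sigma^2$. The rest contributes $O(e^{-b^2/(2\sigma^2)})$. ∎

### A.4 Convergence Proofs

**Proof of Theorem 4.** (Step 1: Orthogonal decomposition) Let $w=v\cos\theta+e\sin\theta$, where $e\perp v$ is a unit vector and $0\le\theta\le\pi$. Put $t=\cos\theta$ and evaluate $K,K'$ at $t$. The derivative of $r_v$ in direction $e$ is $D=r'(v^\top x)\,e^\top x$. In $L^2$, we have $D\perp r_v$, $\|D\|^2=\Lambda$ and $\langle D,r_w\rangle=K'\sin\theta$. Therefore
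$$r_w=Kr_v+\frac{K'\sin\theta}\Lambda D+E,\qquad\|E\|^2=1-K^2-\frac{K'^2(1-t^2)}\Lambda,$$
where $E$ is orthogonal to $r_v$ and $D$.

(Step 2: The remainder) We claim that $\|E\|^2\le(2/\Lambda-1)(1-K)^2$. This is equivalent to
$$K'^2(1-t^2)\ge2\Lambda(1-K)-2(1-K)^2.$$
Substitute $t=2\sin\alpha$, with $|\alpha|\le\pi/6$, and put $\beta=\pi/6-\alpha$. The inequality becomes
$$1-3\tan^2\alpha\ge8\beta/\sqrt3-8\beta^2.$$
The two sides have the same value and first derivative at $\beta=0$. The second derivative of the left side is $-6(\sec^4\alpha+2\tan^2\alpha\sec^2\alpha)\ge-16$. The claim follows.

(Step 3: Conclusion) Since $E\perp r_v$ and $1-\rho(v)^2\le\Lambda/2$,
$$\langle Y,E\rangle\le\sqrt{\Lambda/2}\,\|E\|\le\sqrt{1-\Lambda/2}\,(1-K)=\rho_1(1-K).$$
On $[-1,1]$ we have $3/\pi\le K'\le\Lambda$, so $1-K\ge\frac3{2\pi}\|w-v\|^2$. Taking the inner product of the decomposition with $Y$ gives
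$$\rho(w)-\rho(v)\le\|\operatorname{grad}\rho(v)\|\,\|w-v\|-\frac3{2\pi}(\rho(v)-\rho_1)\|w-v\|^2.$$
Both bounds follow by taking $w=v^*$. ∎

**Proof of Theorem 5.** (Step 1: Smoothness) Under (A2), $\tau\le1$ and
$$r_v=\mathbb E_{x_0'}\,r\big(v^\top(x-x_0')/\tau\big).\tag{8}$$
Along a unit-speed great circle $v_\theta$, put $s=v_\theta^\top(x-x_0')/\tau$. The second derivative of $r(s)$ in $\theta$ is $r''(s)\dot s^2-sr'(s)$. The fourth-moment assumption gives $\|\dot s\|_4\le2/\tau$. So the first two derivatives of $r_\theta:=r_{v_\theta}$ have $L^2$ norm at most $M=C/\tau^2$.

(Step 2: Monotonicity) Let $w=v\cos\theta+e\sin\theta$ as above. Put $S=v^\top x$, with density $p_v$. Differentiating (8) in direction $e$ gives
$$\partial_er_v=2\sqrt3\,p_v(S)\,(B_0+\tau e^\top W),\qquad B_0=e^\top x_0-\mathbb E[e^\top x_0\mid S].$$
The variable $e^\top W$ is independent of $(x_0,S)$. Given $(S,e^\top W)$, the variable $B_0$ is centered and $r_w$ is a nondecreasing function of it. So the term containing $B_0$ has nonnegative inner product with $r_w$. Gaussian integration by parts in the other term gives
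$$\langle\partial_er_v,r_w\rangle\ge12\tau^2\sin\theta\ \mathbb E\big[p_v(v^\top x)\,p_w(w^\top x)\big].$$
For every $v$,
$$\Pr(p_v(S)<1/32)\le\Pr(|S-\mathbb ES|>2)+4/32<1/4.$$
Both densities are therefore at least $1/32$ with probability at least $1/2$. Hence $\langle\partial_er_v,r_w\rangle\ge c'\tau^2\sin\theta$, with $c'=12/2048$.

(Step 3: Arbitrary labels) Take any great circle that starts at $v^*$, and put $f(\theta)=\langle Y,r_\theta\rangle$. Then
$$f'(\theta)=\langle r_0,\dot r_\theta\rangle+\langle Y-r_0,\dot r_\theta\rangle.$$
By Step 2, the first term is at most $-c'\tau^2\sin\theta$ on $[0,\pi]$. The second vanishes at $0$, because $v^*$ is stationary and $\|r_\theta\|=1$. It also vanishes at $\pi$, because $r_{\theta+\pi}=-r_\theta$. Since $\|Y-r_0\|^2=2(1-\rho^*)$, its absolute value is at most $\frac\pi2M\sqrt{2(1-\rho^*)}\sin\theta$.

If $1-\rho^*\le c\tau^8$ with $c$ small, we obtain
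$$f'(\theta)\le-\tfrac12c'\tau^2\sin\theta.$$
Thus $\pm v^*$ are the only stationary points. Finally, $\rho^*-f(\theta)\le M\theta^2/2$ and $\rho^*+f(\theta)\le M(\pi-\theta)^2/2$. When $f(\theta)\ge0$, these give $\rho^*-f(\theta)\le CM\sin^2\theta\le C\tau^{-6}f'(\theta)^2$. ∎

**Proof of Corollary 2.** After rescaling, (A1) is a case of (A2) with constant $\tau$. By Theorems 4 and 5, $\rho^*-\rho\le L\|\operatorname{grad}\rho\|^2$ on $\{\rho\ge\rho(v_0)\}$, where $L\ge1$ depends only on $\Delta$ or $\tau$. Put $\zeta=\sqrt{\varepsilon/(25L)}$.

(Step 1: Gradient estimates) The objective $\rho^{(h)}$ is obtained by replacing $\tau$ with $\sqrt{\tau^2+h^2}$ in the denominator of (8). Its second derivatives along great circles are therefore also at most $M$. Since projected densities are at most $1/\tau$, we have $|\rho^{(h)}-\rho|\le Ch/\tau$. Landau's inequality $\|f'\|_\infty^2\le4\|f\|_\infty\|f''\|_\infty$, applied on great circles, bounds the gradient bias by $C\sqrt{Mh/\tau}$.

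A gradient computed from one triple of observations has second moment at most $Cd/h^2$. Polynomial batch size and $1/h$ thus give tangent estimates $\hat g$ with error at most $\zeta$ at all steps, with the required probability.

(Step 2: Ascent) Enlarge $M$ by one, so that $\|\hat g\|\le M$. If $\|\hat g\|\le4\zeta$, stop; the gap is then at most $25L\zeta^2=\varepsilon$. Otherwise replace $v$ by the normalization of $v+\hat g/M$. This moves $v$ through the angle $\theta=\arctan(\|\hat g\|/M)$ and increases $\rho$ by at least
$$\tfrac34\|\hat g\|\theta-\tfrac12M\theta^2\ \ge\ \frac{\|\hat g\|^2}{8M}\ \ge\ \frac{c\,(\rho^*-\rho(v))}{ML}.$$
The iterates stay in $\{\rho\ge\rho(v_0)\}$, and the gap falls below $\varepsilon$ within $O(ML\log(1/\varepsilon))$ steps. ∎
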